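# A Short Proof of the Limit Theorem for Nonstationary Thresholding Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Donatelli and Chan showed that if the Tikhonov parameters tend to a positive limit and their nonstationary modified linearized Bregman algorithm (NMLBA) converges, then it solves the same minimization problem as the stationary algorithm. We give a short, self-contained proof for an arbitrary matrix and arbitrary data, including the limit of large thresholds. Each iterate already minimizes the penalty on its own translate of the null space, and this property passes to the limit by continuity. No Lagrange multiplier has to be constructed, bounded or made to converge. The elementary inequality behind the proof also yields their two theorems on iterated Tikhonov thresholding. As a supplement, we show that NMLBA started at zero converges to the constrained minimizer whenever the reciprocals of the parameters have infinite sum. This condition is necessary unless the minimizer is zero.

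## 1 Introduction

Frame-based image deblurring leads to a linear model

$$g=Kf+e,$$

in which $K\in\mathbb R^{N\times M}$ is ill-conditioned, $g$ is the observed image, $e$ is noise, and the coefficient vector $f$ is expected to be sparse. Sparsity is commonly promoted by soft thresholding at a level $\mu>0$,

$$[\mathbf S_\mu(z)]_i=\operatorname{sgn}(z_i)\,(|z_i|-\mu)_+ ,$$

as in the iterative soft thresholding algorithm [4, 6] and the linearized Bregman algorithm [2, 13]. Cai, Osher and Shen [3] accelerated the latter by preconditioning. A typical preconditioner is $(KK^*+\alpha I)^{-1}$ with $\alpha>0$.

To avoid tuning $\alpha$, Huang, Donatelli and Chan [8] let it vary from step to step. Write $P_n=(KK^*+\alpha_nI)^{-1}$ with $\alpha_n>0$. Their nonstationary iterated Tikhonov thresholding algorithm (NITTA) is

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*P_n(g-Kf^{n-1})\big),\qquad f^0\in\mathbb R^M, \tag{1}$$

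and their nonstationary modified linearized Bregman algorithm (NMLBA) is

$$\begin{cases} z^n=z^{n-1}+K^*P_n(g-Kf^{n-1}),\\ f^n=\mathbf S_\mu(z^n),\end{cases}\qquad z^0=f^0=0. \tag{2}$$

Their main result [8, Theorem 10] concerns (2). If $\alpha_n\to\bar\alpha\in(0,\infty)$ and $\{f^n\}$ converges, then the limit minimizes

$$H(f)=\mu\|f\|_1+\tfrac12\|f\|^2$$

over the least squares solutions of $Kf=g$, where $\|\cdot\|$ is the Euclidean norm. As $\mu\to\infty$, this minimizer $f^\star_\mu$ tends to the shortest least squares solution among those of minimal $\ell_1$ norm.

The proof in [8] compares $f^n$ with $f^\star_\mu$. This produces an error term $\langle z^n,f^\star_\mu-f^n\rangle$, which is controlled through a sequence of multipliers. Later analyses of related iterations estimate the same term [9] or pass to a limit in $z^n$ [10]. We compare $f^n$ with the *moving* point $f^n+v$, where $v\in\operatorname{Null}(K)$ is fixed. The error term is then exactly zero, so there is nothing to estimate.

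Section 2 contains the only lemma we need. In Section 3 we identify the limits of (1) and (2), the main result being Theorem 3, and compare the proof with earlier ones. Section 4, on which Section 3 does not depend, gives conditions under which the iterates do converge. Section 5 concludes.

## 2 Soft Thresholding

The following standard property of $\mathbf S_\mu$ can be read off from its definition.

**Lemma 1** *Let $f=\mathbf S_\mu(z)$. Then*

$$\|z-f\|_\infty\le\mu,\qquad \langle z-f,f\rangle=\mu\|f\|_1, \tag{3}$$

*and for every $v\in\mathbb R^M$,*

$$\mu\|f+v\|_1\ge\mu\|f\|_1+\langle z-f,v\rangle, \tag{4}$$

$$H(f+v)\ge H(f)+\langle z,v\rangle+\tfrac12\|v\|^2. \tag{5}$$

**Proof:** We always have $|z_i-f_i|\le\mu$, and $z_i-f_i=\mu\operatorname{sgn}(f_i)$ when $f_i\ne0$. This gives (3). Hence $\mu\|f+v\|_1\ge\langle z-f,f+v\rangle$, which is (4). Adding $\frac12\|f+v\|^2$ to both sides gives (5). $\square$

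## 3 Limits of the Nonstationary Methods

In this section $K$ and $g$ are arbitrary, and the parameters satisfy the hypothesis of [8].

**Assumption 1** *The positive numbers $\alpha_n$ tend to a limit $\bar\alpha\in(0,\infty)$.*

Thus $P_n\to P:=(KK^*+\bar\alpha I)^{-1}$, a symmetric positive definite matrix. We write $\|x\|_P^2=\langle x,Px\rangle$.

### 3.1 The limit of NITTA

**Theorem 2 ([8], Theorem 7)** *Let Assumption 1 hold. If the iterates (1) converge, their limit minimizes*

$$\Phi(f)=\|Kf-g\|_P^2+2\mu\|f\|_1 .$$

*When $\operatorname{Null}(K)=\{0\}$, the minimizer is unique.*

**Proof:** Let $f$ be the limit and $d=K^*P(g-Kf)$. By continuity, $f=\mathbf S_\mu(f+d)$. Add twice (4), with $z=f+d$, to the identity

$$\|K(f+v)-g\|_P^2=\|Kf-g\|_P^2-2\langle d,v\rangle+\|Kv\|_P^2 .$$

The result is $\Phi(f+v)\ge\Phi(f)+\|Kv\|_P^2$ for all $v$. When $\operatorname{Null}(K)=\{0\}$, the coercive function $\Phi$ is strictly convex, so it has exactly one minimizer. $\square$

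This is the usual fixed point argument [4, 6]. Inequality (4) takes the place of the case analysis in [8].

### 3.2 The limit of NMLBA

Let

$$\mathcal L=\operatorname*{argmin}_f\|Kf-g\|_P^2=\{f:K^*P(g-Kf)=0\}.$$

Since $P$ is positive definite, $\mathcal L$ is a translate of $\operatorname{Null}(K)$. The coercive, strictly convex function $H$ has a unique minimizer $f^\star_\mu$ on $\mathcal L$. The minimizers of $\|\cdot\|_1$ on $\mathcal L$ form a nonempty compact convex set, whose unique element of least Euclidean norm we call $f^\star_\infty$.

**Theorem 3 ([8], Theorem 10)** *Let Assumption 1 hold. If the sequence $\{f^n\}$ in (2) converges, its limit is $f^\star_\mu$. Moreover, $f^\star_\mu\to f^\star_\infty$ as $\mu\to\infty$.*

**Proof:** Let $f^n\to f$. Every $z^n$ lies in the range of $K^*$ and is therefore orthogonal to $\operatorname{Null}(K)$. So (5) gives

$$H(f^n+v)\ge H(f^n)\qquad\text{for all }v\in\operatorname{Null}(K). \tag{6}$$

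Letting $n\to\infty$ with $v$ fixed, we see that $f$ minimizes $H$ on $f+\operatorname{Null}(K)$.

The increments $z^n-z^{n-1}$ tend to $K^*P(g-Kf)$, and hence so do their arithmetic means $z^n/n$. But $z^n/n\to0$, because $\|z^n-f^n\|_\infty\le\mu$. Thus $K^*P(g-Kf)=0$. This says that $f+\operatorname{Null}(K)=\mathcal L$, and so $f=f^\star_\mu$.

Finally, the inequalities $\|f^\star_\infty\|_1\le\|f^\star_\mu\|_1$ and $H(f^\star_\mu)\le H(f^\star_\infty)$ read

$$0\le2\mu\big(\|f^\star_\mu\|_1-\|f^\star_\infty\|_1\big)\le\|f^\star_\infty\|^2-\|f^\star_\mu\|^2 .$$

Hence $\|f^\star_\mu\|\le\|f^\star_\infty\|$, and $\|f^\star_\mu\|_1\to\|f^\star_\infty\|_1$ as $\mu\to\infty$. Every cluster point of this bounded family as $\mu\to\infty$ therefore minimizes $\|\cdot\|_1$ on $\mathcal L$ and is no longer than $f^\star_\infty$. It must equal $f^\star_\infty$. $\square$

### 3.3 Relationship with earlier proofs

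The main simplification is the first paragraph of the proof, which establishes optimality. The closest arguments we know handle this step as follows.

- Huang, Donatelli and Chan [8], following [3], write $z^n=K^*w^n$. They split $w^n$ along the range of $K$ and the null space of $K^*$, and prove that the first component is bounded. They then identify both $\lim Kf^n$ and $Kf^\star_\mu$ with the projection of $g$ onto the range of $K$, and apply the Cauchy–Schwarz inequality.
- Jin and Lu [9, Proposition 2.3], working in Hilbert spaces, show that the same error term tends to zero along a specially chosen subsequence.
- Lorenz, Schöpfer and Wenger [10, Corollary 2.9] have the shortest of these arguments, given for their Bregman projection methods. It takes from their Theorem 2.7 a limit of the dual variables that is a subgradient at the primal limit. It places this limit in the range of $K^*$ and invokes the optimality conditions. Adapting it to (2) requires extracting a cluster point of $\{z^n\}$ and verifying both properties. The later proof of Dai, Deng and Zhang [5, Theorem 4.2] also starts from a bound on the dual variables.

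Inequality (6) contains no dual variable. Passing to the limit in it uses only the continuity of $H$. It needs no bound on $z^n$, no subsequence, no optimality conditions and no information about the residual.

The ingredients have precedents. Inequality (6) is an instance of Everett's principle [7] that a minimizer of a Lagrangian is optimal for the constraint values it attains. In [13] the same principle shows that a Bregman iterate which satisfies the constraint exactly is optimal. Our point is to apply it to the infeasible iterates, before taking the limit. A different argument that avoids the optimality conditions, for mirror descent with differentiable potentials, appears in [11].

The second paragraph of the proof keeps the idea of [8, Lemma 9], that a bounded sequence cannot have a nonzero drift. Taking arithmetic means replaces the argument by contradiction over blocks of steps. The third paragraph is the classical selection argument, for which [8] refers to [2, Theorem 4.4]. We included it so that no part of the theorem rests on a citation. Yin [12] shows that the limit is in fact reached at a finite $\mu$.

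## 4 Convergence of the Iterates

Theorems 2 and 3, like their originals, assume that the iterates converge. We now prove convergence for (1) with a constant parameter, and for (2) under a condition weaker than Assumption 1.

For every $\alpha>0$ we have $K^*(KK^*+\alpha I)^{-1}=(K^*K+\alpha I)^{-1}K^*$. Hence $\mathcal L=\{f:K^*Kf=K^*g\}$, so $\mathcal L$ and $f^\star_\mu$ are defined independently of Assumption 1. Put $\kappa=\|K\|^2$ and

$$B_n=K^*P_nK=(K^*K+\alpha_nI)^{-1}K^*K .$$

Diagonalizing $K^*K$ shows that, in the order of symmetric matrices,

$$0\preceq\frac{K^*K}{\kappa+\alpha_n}\preceq B_n\preceq\frac{\kappa}{\kappa+\alpha_n}\,I\preceq I. \tag{7}$$

We also use that $\mathbf S_\mu$ is nonexpansive, which is clear in each coordinate.

### 4.1 Stationary iterated Tikhonov thresholding

The next result is deduced in [8] from the convergence theorem of [6]. In finite dimensions the standard descent argument proves it directly.

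**Theorem 4 ([8], Theorem 4)** *If $\alpha_n=\bar\alpha>0$ for all $n$, then for every $f^0$ the iterates (1) converge to a minimizer of $\Phi$. The minimizer is unique when $\operatorname{Null}(K)=\{0\}$.*

**Proof:** Write (1) as $f^n=T(f^{n-1})$. The map $T$ is nonexpansive by (7). Put $v=f^{n-1}-f^n$ and $d=K^*P(g-Kf^{n-1})$. Applying (4) with $z=f^{n-1}+d$, and expanding the square, we get

$$\begin{aligned}\mu\|f^{n-1}\|_1&\ge\mu\|f^n\|_1+\langle d,v\rangle+\|v\|^2,\\ \|Kf^{n-1}-g\|_P^2&=\|Kf^n-g\|_P^2-2\langle d,v\rangle-\|Kv\|_P^2 .\end{aligned}$$

Since $\|Kv\|_P\le\|v\|$ by (7), it follows that $\Phi(f^{n-1})\ge\Phi(f^n)+\|v\|^2$. So $\{f^n\}$ is bounded and its increments tend to zero. It therefore has a cluster point $f$ with $T(f)=f$. Then $\|f^n-f\|$ is nonincreasing, so $f^n\to f$, and Theorem 2 applies. $\square$

### 4.2 A convergence criterion for NMLBA

Brill and Schock [1] characterized the convergence of iterated Tikhonov regularization by the condition

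$$\sum_{n=1}^\infty\alpha_n^{-1}=\infty. \tag{8}$$

The same condition governs (2). For decreasing $\alpha_n$ and consistent data, convergence is already contained in [9, Theorem 2.2]. The descent estimate (11) below is the standard one for Bregman distances; see [9, Lemma 2.1] and [10].

**Theorem 5** *Let $\alpha_n>0$ and let $\{f^n\}$ be given by (2). If (8) holds, then $f^n\to f^\star_\mu$. Conversely, if $f^n\to f^\star_\mu$ and $f^\star_\mu\ne0$, then (8) holds.*

**Proof:** Write $u=f^\star_\mu$ and $r^n=u-f^{n-1}$. Since $K^*g=K^*Ku$, the increments are

$$d^n:=z^n-z^{n-1}=B_nr^n. \tag{9}$$

Define $D_n=H(u)-H(f^n)-\langle z^n,u-f^n\rangle$. By (5) and (3),

$$\tfrac12\|u-f^n\|^2\le D_n=H(u)-\langle z^n,u\rangle+\tfrac12\|f^n\|^2. \tag{10}$$

By (3) again, $|z^n_i|\le|f^{n-1}_i+d^n_i|+\mu$ for each $i$, so $\|f^n\|\le\|f^{n-1}+d^n\|$. Using (10), (9) and (7), we obtain

$$D_{n-1}-D_n\ge\langle d^n,r^n\rangle-\tfrac12\|d^n\|^2\ge\tfrac12\langle B_nr^n,r^n\rangle\ge\frac{\|Kr^n\|^2}{2(\kappa+\alpha_n)}. \tag{11}$$

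Thus $D_n$ is nonincreasing, and $\{f^n\}$ and $\{z^n\}$ are bounded by (10) and (3).

Assume (8). Then $\sum(\kappa+\alpha_n)^{-1}=\infty$, since otherwise $\alpha_n\to\infty$ and the two series would have comparable terms. Summing (11) gives $\liminf\|Kr^n\|=0$, so a subsequence of $\{f^n\}$ converges to a point of $\mathcal L$. Inequality (6) holds for any positive parameters, and it shows that this point is $u$. By its definition, $D_n\to0$ along the subsequence, and hence along the whole sequence by monotonicity. Now (10) gives $f^n\to u$.

Conversely, let $f^n\to u\ne0$, and let $z$ be a cluster point of $\{z^n\}$. Then $\mathbf S_\mu(z)=u$, so $z\ne0$ and $\|r^n\|\le\|z-z^{n-1}\|$. By (9) and (7),

$$\|z-z^n\|\ge\Big(1-\frac{\kappa}{\kappa+\alpha_n}\Big)\|z-z^{n-1}\|\ge\exp(-\kappa/\alpha_n)\,\|z-z^{n-1}\| .$$

Hence $\|z-z^n\|\ge\|z\|\exp\big(-\kappa\sum_{j\le n}\alpha_j^{-1}\big)$. The left side tends to zero along a subsequence, which forces (8). $\square$

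Assumption 1 implies (8), so the convergence hypothesis in Theorem 3 is always satisfied.

## 5 Conclusions

Two facts determine the limit of NMLBA. Since $z^n$ is orthogonal to $\operatorname{Null}(K)$, every iterate, and therefore the limit, minimizes $H$ on its own translate of $\operatorname{Null}(K)$. Since $z^n$ stays within a bounded distance of $f^n$, the limiting translate is, under Assumption 1, the set of least squares solutions. The first fact holds for any choice of the matrices $P_n$, so it remains available when the Tikhonov systems are solved only approximately. For NITTA with nonconstant parameters we have, as in [8], identified the limit without proving that it exists.

## References

[1] M. Brill and E. Schock, *Iterative solution of ill-posed problems: a survey*, in Model Optimization in Exploration Geophysics, Vieweg, 1987.

[2] J. F. Cai, S. Osher, and Z. Shen, *Linearized Bregman iterations for compressed sensing*, Math. Comp., 78 (2009), pp. 1515–1536.

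[3] J. F. Cai, S. Osher, and Z. Shen, *Linearized Bregman iterations for frame-based image deblurring*, SIAM J. Imaging Sci., 2 (2009), pp. 226–252.

[4] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[5] Y.-H. Dai, K. Deng, and H. Zhang, *A cut-and-project perspective for linearized Bregman iterations*, arXiv:2404.09776, 2024.

[6] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[7] H. Everett III, *Generalized Lagrange multiplier method for solving problems of optimum allocation of resources*, Oper. Res., 11 (1963), pp. 399–417.

[8] J. Huang, M. Donatelli, and R. H. Chan, *Nonstationary iterated thresholding algorithms for image deblurring*, Inverse Probl. Imaging, 7 (2013), pp. 717–736. Statement numbers refer to the authors' preprint.

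[9] Q. Jin and X. Lu, *A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces*, Inverse Problems, 30 (2014), 045012. Statement numbers refer to arXiv:1402.6544.

[10] D. A. Lorenz, F. Schöpfer, and S. Wenger, *The linearized Bregman method via split feasibility problems: analysis and generalizations*, SIAM J. Imaging Sci., 7 (2014), pp. 1237–1262. Statement numbers refer to arXiv:1309.2094.

[11] F. Wu and P. Rebeschini, *Implicit regularization in matrix sensing via mirror descent*, arXiv:2105.13831, 2021.

[12] W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci., 3 (2010), pp. 856–877.

[13] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1 (2008), pp. 143–168.
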